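\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\lcp}{lcp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Nearly Minimax-Optimal Off-Policy Successive Convex Approximation for Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many transitions of a single trajectory are needed to find an $\epsilon$-Karush-Kuhn-Tucker (KKT) point of an average-cost constrained Markov decision process (CMDP) with a general smooth policy class. The answer is $\kappa^2G^3\tau^{5/2}\epsilon^{-3}$, where $G$ controls the derivatives of the log-policy, $\tau$ is the mixing time and $\kappa$ is the condition number of the constraints. The upper bound is attained by an off-policy successive convex approximation algorithm in which each surrogate function passes its value on to the next one. The algorithm may start at an infeasible point, its output is exactly feasible, and its sample size does not depend on the number of policy parameters. The lower bound holds for every learner that observes the whole trajectory and chooses its actions freely, and its $\epsilon^{-3}$ order persists without constraints. When the algorithm is restarted with increasing accuracy from any initial point, almost surely every limiting point that satisfies a constraint qualification is a KKT point.
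\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Background}
In constrained reinforcement learning (CRL), an agent minimizes one long-run cost while keeping several others below given limits. A base station that saves power subject to delay requirements is a typical case. Such a system runs continuously, cannot be reset, and pays for every sample. The policy is usually a neural network, so the resulting constrained Markov decision process (CMDP) is non-convex and the natural target is a Karush-Kuhn-Tucker (KKT) point.

Tian, Liu, Huang and Luo \cite{SCAOPO} addressed this setting with successive convex approximation based off-policy optimization (SCAOPO). Their main theorem assumes a feasible initial point and a sufficiently small initial step size. It states that, almost surely, every limiting point satisfying a Slater condition is a KKT point. The theorem does not bound the number of samples, and it does not guarantee feasibility at any finite time.

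In this paper, we modify the algorithm and strengthen the guarantee in both respects. We then show that no algorithm can improve the resulting sample complexity by more than logarithmic factors.

\subsection{Related Works}
Three lines of work are relevant. Throughout, $\epsilon$ bounds the norm of the KKT residual rather than its square.

\textbf{Successive convex approximation (SCA):} SCAOPO builds on the constrained stochastic SCA of \cite{CSSCA}, which was applied to on-policy CRL in \cite{Yu}. Later versions add a critic \cite{SLDAC} and policy reuse \cite{Fused}. Their KKT guarantees remain asymptotic and assume a feasible initial point.

\textbf{Finite-sample bounds with stochastic constraints:} Curtis, Guo and Robinson \cite{Curtis} review the known bounds for independent samples as of December 2026. For non-convex inequality constraints, the best one listed there is $O(\epsilon^{-5})$, obtained with slack variables and mean-square smoothness (see, e.g., \cite{Li}). Their own method needs $\tO(\epsilon^{-6})$ samples under weaker smoothness. The log-barrier method of \cite{Usmanova} keeps all iterates feasible and needs $\tO(\epsilon^{-7})$ samples.

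The order $\epsilon^{-3}$ has been reached in two more special settings. Cui et al.\ \cite{Cui} treat equality constraints with a uniformly full-rank Jacobian and Lipschitz Hessians. Lu and Yi \cite{LuYi} treat discounted chance-constrained MDPs with independent rollouts, a feasible initial policy and an additional residual-domination condition. They bound the expected residual, and their candidate may fail the final feasibility test. Primal-dual actor-critic methods for average-reward CMDPs \cite{Naskar} control a different quantity, namely the averaged optimality gap and violation, up to non-vanishing approximation errors.

\textbf{Variance reduction and lower bounds:} Without constraints, variance-reduced policy gradient finds an $\epsilon$-stationary point with $\tO(\epsilon^{-3})$ episodes \cite{SRVR,TSIVR,Paczolay}. This order is optimal for stochastic gradient oracles \cite{Arjevani}. Paczolay et al.\ \cite{Paczolay} prove it optimal in a black-box policy model that hides states and actions and lets rewards depend on the parameter. They point out that their bound does not apply directly to the classical interaction model. The distinction matters because a learner that sees its actions can reweight old trajectories to evaluate other policies \cite{Montenegro}. An $\Omega(\epsilon^{-2})$ bound for global optimality under gradient domination is given in \cite{Cesani}.

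\subsection{Contributions}
We introduce propagated-bound SCA (PB-SCA) and establish the following results.
\begin{itemize}
\item \textbf{Sample complexity:} With high probability, PB-SCA returns an exactly feasible $\epsilon$-KKT point after $\tO(\kappa^2G^3\tau^{5/2}\epsilon^{-3})$ transitions of one trajectory. Only a Mangasarian-Fromovitz type condition is imposed on the constraints. If the initial policy is feasible with a small margin, every deployed policy is feasible.
\item \textbf{Matching lower bound:} The exponents of $\kappa$, $G$, $\tau$ and $\epsilon$ are all optimal for the problem class of Section \ref{sec:problem}. To our knowledge, this is also the first lower bound of order $\epsilon^{-3}$, up to logarithms, for stationary points in the classical interaction model, with or without constraints.
\item \textbf{Almost sure convergence:} Restarted PB-SCA satisfies the conclusion of \cite[Theorem 1]{SCAOPO} from every initial point. When all limiting points satisfy the constraint qualification, the KKT residual after $t$ transitions is $\tO(t^{-1/3})$. Under the weaker smoothness assumed in \cite{SCAOPO}, a variant has the rate $\tO(t^{-1/4})$.
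\end{itemize}

Section \ref{sec:problem} formulates the problem and Section \ref{sec:algo} describes the algorithm. Section \ref{sec:analysis} states the results, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
Consider an MDP with measurable state and action spaces $\mathcal S$ and $\mathcal A$, an unknown transition kernel, and costs $C_0,\dots,C_m$, where $m\ge0$. The constraint limits are absorbed into the costs. For policies $\pi_\theta$, $\theta\in\Theta$, the problem is
\begin{equation}\label{P}
\min_{\theta\in\Theta}\ J_0(\theta)\quad\text{s.t.}\quad J_i(\theta)\le0,\ i=1,\dots,m,\qquad
J_i(\theta)\triangleq\lim_{L\to\infty}\frac1L\,\E_\theta\sum_{l=0}^{L-1}C_i(s_l,a_l),
\end{equation}
where $\E_\theta$ is the expectation under $\pi_\theta$. Let $J=\max_{1\le i\le m}J_i$, with $J=-\infty$ if $m=0$, and let $v=\max\{0,J\}$ be the constraint violation.

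\begin{assumption}\label{A}
\textit{(Structure of Problem \eqref{P}):} There are a known number $G\ge1$ and a known integer $\tau\ge2$ such that:
\begin{enumerate}
\item $\Theta\subset\R^{n_\theta}$ is compact and convex with nonempty interior, and $|C_i|\le1$ for all $i$.
\item Each $\pi_\theta$ has a stationary state distribution $\mathbf P_{\pi_\theta}$, and
\[
\sup_{s}\norm{\mathbf P_\theta(S_t\in\cdot\,|\,S_0=s)-\mathbf P_{\pi_\theta}}_{TV}\le4\cdot2^{-t/\tau},\quad t\ge0,
\]
where $\norm{\mu}_{TV}=\int|\mu(\mathrm ds)|$.
\item $\pi_\theta(a|s)$ is a positive density with respect to a measure independent of $\theta$. It is differentiable in $\theta$, and $\norm{\nabla\log\pi_\theta(a|s)}\le G$.
\item $\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$, and $\norm{\nabla^2\log\pi_\theta(a|s)}\le G^2\sqrt\tau$.
\end{enumerate}
\end{assumption}

Items 1) and 2) follow from the assumptions of \cite{SCAOPO} after rescaling the costs, passing to the affine hull of $\Theta$ and choosing $\tau$ large. The bounded score in 3) is used in Appendix A of that paper. Item 4) is the usual requirement for variance reduction, relaxed by a factor $\sqrt\tau$. Corollary \ref{cor} dispenses with it. We write $\sigma\triangleq G\sqrt\tau$, which is the natural scale of $\nabla J_i$. The notation $\tO$ hides logarithmic factors.

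\textit{Example 1 (Neural policies):} Let $\mathcal A$ have finite reference measure and let $\pi_\theta(a|s)\propto\exp h_\theta(s,a)$, with $\norm{\nabla h_\theta}\le h_1$ and $\norm{\nabla^2h_\theta}\le h_2$. The two derivatives of $\log\pi_\theta$ are then bounded by $2h_1$ and $2h_2+h_1^2$. This covers softmax and fixed-variance truncated Gaussian policies built on \textit{Tanh} networks with bounded inputs.

Let $N_\Theta(\theta)$ be the normal cone of $\Theta$ at $\theta$, and put $r_\theta(g)=\dist(0,g+N_\Theta(\theta))$. The map $g\mapsto r_\theta(g)$ is positively homogeneous and $1$-Lipschitz. We call $\theta\in\Theta$ an \emph{$\epsilon$-KKT point} if there is $\lambda\in\R^m_+$ such that
\begin{equation}\label{KKT}
J(\theta)\le0,\qquad r_\theta\Big(\nabla J_0(\theta)+\sum_{i=1}^m\lambda_i\nabla J_i(\theta)\Big)\le\epsilon,\qquad\sum_{i=1}^m\lambda_i|J_i(\theta)|\le\epsilon .
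\end{equation}

\section{PB-SCA Algorithmic Framework}\label{sec:algo}
\subsection{Challenges of Solving Problem \eqref{P} at the Optimal Rate}
When the residual is of order $\epsilon$, one update changes the costs by an amount of order $\epsilon^2$. Measuring a constraint to that accuracy takes order $\epsilon^{-4}$ samples, which already exceeds our budget. We can afford only accuracy $\epsilon$, so the noise in a fresh estimate is far larger than the progress of a step.

We therefore maintain an upper bound on each cost and update it by evaluating the previous surrogate at the new iterate. A fresh estimate is allowed to lower this bound but never to raise it. The algorithm then makes monotone progress in terms of the bounds, which stay within order $\epsilon$ of the true costs.

\subsection{Summary of PB-SCA Algorithm}
The inputs are an integer $q\ge32$ that sets the accuracy, a confidence level $\delta\in(0,1)$ and a weight $\gamma\in(0,1]$. Let $f_0=\gamma J_0$ and $f_i=J_i$ for $i\ge1$, and define
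\begin{equation}\label{params}
\begin{gathered}
\ell=\lceil4\log_2(16\tau q)\rceil,\qquad H=\tau\ell,\qquad B=G\sqrt H=\sigma\sqrt\ell,\qquad
\eta=\frac1{qB},\qquad\varsigma=6B^2,\qquad w=\frac6q,\\
\iota=\lceil\ln(6(m+1)q^2/\delta)\rceil,\qquad N_0=16\iota q^2,\qquad N_1=4096\iota q .
\end{gathered}
\end{equation}
Note that $w=6B\eta=q\varsigma\eta^2$.

At iteration $k$ we use quadratic surrogates of the form used in \cite{SCAOPO}:
\begin{equation}\label{surr}
\bar f_i^k(\theta)=U_i^k+(\hat g_i^k)^{\T}(\theta-\theta^k)+\varsigma\norm{\theta-\theta^k}^2,\quad i=0,\dots,m .
\end{equation}
The iterations are grouped into \emph{epochs} of length $q$. The first iteration of an epoch is a \emph{refresh}, at which an estimate $\tilde f_i^k$ of $f_i(\theta^k)$ is computed. With $\bar f_i^{-1}\equiv+\infty$, the propagated bounds are
\begin{equation}\label{U}
U_i^k=\begin{cases}\min\{\bar f_i^{k-1}(\theta^k),\ \tilde f_i^k+4w\}&\text{at a refresh},\\ \bar f_i^{k-1}(\theta^k)&\text{otherwise}.\end{cases}
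\end{equation}
A single convex subproblem serves both to restore feasibility and to reduce the objective:
\begin{equation}\label{sub}
\bar\theta^k=\arg\min_{\theta\in\Theta}\Phi_k(\theta),\qquad
\Phi_k\triangleq\max\{\bar f_0^k-U_0^k,\ \bar f_1^k,\dots,\bar f_m^k\}.
\end{equation}
Let $d^k=\bar\theta^k-\theta^k$. If $\norm{d^k}\le\eta$, the algorithm returns $\bar\theta^k$. Otherwise it makes a \emph{move} of length $\eta$:
\begin{equation}\label{move}
\theta^{k+1}=(1-\beta_k)\theta^k+\beta_k\bar\theta^k,\qquad\beta_k=\eta/\norm{d^k}.
\end{equation}
Algorithm \ref{alg} collects these steps.

\subsection{Estimation of $\tilde f_i^k$ and $\hat g_i^k$}
At a refresh the agent deploys $\pi_\varphi$ with $\varphi=\theta^k$, and it keeps this behavior policy for the whole epoch. The trajectory is cut into consecutive blocks $\xi=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. Let $c_0(\xi)=\gamma C_0(s_{H-1},a_{H-1})$, let $c_i(\xi)=C_i(s_{H-1},a_{H-1})$ for $i\ge1$, and define
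\[
W_\theta(\xi)=\prod_{t=0}^{H-1}\frac{\pi_\theta(a_t|s_t)}{\pi_\varphi(a_t|s_t)},\qquad\clip_c(x)=x\min\{1,c/\norm x\}.
\]
Gradients of $W_\theta$ are taken in $\theta$ with $\varphi$ fixed. A refresh uses the next $N_0$ blocks:
\begin{equation}\label{refresh}
\tilde f_i^k=\frac1{N_0}\sum_\xi c_i(\xi),\qquad\hat g_i^k=\frac1{N_0}\sum_\xi\clip_{4qB}\big(c_i(\xi)\nabla W_{\theta^k}(\xi)\big).
\end{equation}
Every other iteration uses the next $N_1$ blocks, which are off-policy:
\begin{equation}\label{recur}
\hat g_i^k=\hat g_i^{k-1}+\frac1{N_1}\sum_\xi\clip_{1024B}\big(c_i(\xi)[\nabla W_{\theta^k}(\xi)-\nabla W_{\theta^{k-1}}(\xi)]\big).
\end{equation}

\begin{algorithm}[!t]
\caption{Propagated-Bound Successive Convex Approximation}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\theta^0\in\Theta$, $q$, $\delta$, $\gamma$.
\FOR{$k=0,\dots,q^2-1$}
\IF{$q$ divides $k$}
\STATE Deploy $\varphi=\theta^k$ and compute \eqref{refresh}. \textit{(Refresh)}
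\ELSE
\STATE Keep $\pi_\varphi$ and compute \eqref{recur}. \textit{(Off-policy update)}
\ENDIF
\STATE Form the surrogates by \eqref{surr} and \eqref{U}, and solve \eqref{sub}.
\STATE If $\norm{d^k}\le\eta$, stop and return $\bar\theta^k$. Otherwise apply \eqref{move}.
\ENDFOR
\STATE Return $\theta^{q^2}$.
\end{algorithmic}
\end{algorithm}

\subsection{Efficient Solution of Subproblem \eqref{sub}}
As in \cite{SCAOPO}, the subproblem has a low-dimensional dual. Write the maximum in \eqref{sub} as a maximum over probability vectors $\omega=(\omega_0,\dots,\omega_m)$, and exchange it with the minimum. For fixed $\omega$, the minimizer is the projection of $\theta^k-\frac1{2\varsigma}\sum_i\omega_i\hat g_i^k$ onto $\Theta$. What remains is a concave problem in $m+1$ variables, which uses no samples. We assume it is solved exactly. A dual solution $\omega$ is supported on the terms that attain the maximum in $\Phi_k(\bar\theta^k)$, and it satisfies
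\begin{equation}\label{opt}
0\in\sum_{i=0}^m\omega_i\hat g_i^k+2\varsigma d^k+N_\Theta(\bar\theta^k).
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}
We begin with a finite-sample counterpart of the consistency lemma of \cite{SCAOPO}.

\begin{lemma}\label{lem:est}
\textit{(Accuracy of the surrogate functions):} Under Assumption \ref{A}, each $J_i$ is continuously differentiable and $\norm{\nabla J_i}\le3B/2$. For any initial state and any $\theta^0$, the following hold with probability at least $1-\delta$, for all $i$ and all executed iterations $k$:
\begin{align}
|\tilde f_i^k-f_i(\theta^k)|&\le w\quad\text{if $k$ is a refresh},\label{valacc}\\
\norm{\hat g_i^k-\nabla f_i(\theta)}&\le\varsigma\max\{\eta,\norm{\theta-\theta^k}\}\quad\text{for all }\theta\in\Theta.\label{gradacc}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app:est}. To obtain multipliers we need a constraint qualification, which we use in a pointwise and in a quantitative form.

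\textbf{Mangasarian-Fromovitz condition (MFCQ):} MFCQ holds at $\theta$ if some $\theta'\in\Theta$ satisfies $\nabla J_i(\theta)^{\T}(\theta'-\theta)<0$ for all $i\ge1$ with $J_i(\theta)=v(\theta)$. The Slater condition of \cite{SCAOPO} asks for a $\theta'$ with $J_i(\theta)+\nabla J_i(\theta)^{\T}(\theta'-\theta)+\varsigma_i\norm{\theta'-\theta}^2<0$ for all $i\ge1$, where $\varsigma_i>0$. It implies MFCQ because $v\ge0$.

\textbf{Condition number:} For $\kappa\ge1$, Problem \eqref{P} with initial point $\theta^0$ is \emph{$\kappa$-regular} if
\begin{equation}\label{reg}
r_\theta\Big(\sum_{i=1}^m\nu_i\nabla J_i(\theta)\Big)\ge\frac\sigma\kappa
\end{equation}
whenever $J(\theta)\le\max\{0,J(\theta^0)+1/\kappa\}$ and $\nu$ is a probability vector supported on $\{i\ge1:J_i(\theta)\ge v(\theta)-1/\kappa\}$.

If MFCQ holds on $\{v\le v(\theta^0)\}$, the problem is $\kappa$-regular for all large $\kappa$. Otherwise, violating pairs with $\kappa\to\infty$ would have a limit $(\theta,\nu)$ with $v(\theta)\le v(\theta^0)$, with $\nu$ supported on $\{i:J_i(\theta)=v(\theta)\}$, and with $-\sum_i\nu_i\nabla J_i(\theta)\in N_\Theta(\theta)$. Multiplying by $\theta'-\theta$ would contradict MFCQ.

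\begin{theorem}\label{thm:upper}
\textit{(Sample complexity of Algorithm \ref{alg}):} Let Assumption \ref{A} hold, let the problem be $\kappa$-regular, and let $0<\epsilon\le\sigma/\kappa$. Take $\gamma=1/\kappa$, and let $q$ be the least positive integer with $q\ge282\kappa\sigma\ell/\epsilon$, where $\ell=\ell(q)$ is given by \eqref{params}. With probability at least $1-\delta$:
\begin{enumerate}
\item The output is an $\epsilon$-KKT point.
\item The algorithm deploys at most $2q/\kappa=\tO(\sigma/\epsilon)$ policies, and the number of transitions is at most
\[
8224\,\iota Hq^3/\kappa=\tO\big(\kappa^2G^3\tau^{5/2}\epsilon^{-3}\big).
\]
\item If $J(\theta^0)\le-\epsilon/(\kappa\sigma)$, every iterate is feasible.
\end{enumerate}
\end{theorem}

The bound does not involve $n_\theta$, $\mathcal S$, $\mathcal A$ or the diameter of $\Theta$, and it is logarithmic in $m$.

The next result needs neither $\kappa$ nor a target accuracy. Fix $\gamma\in(0,1]$ and an integer $q_0\ge32$. \emph{Restarted PB-SCA} executes runs $j=0,1,\dots$ of Algorithm \ref{alg} along one trajectory, with $q_j=2^jq_0$ and $\delta_j=2^{-j-1}\delta$. Each run starts at the output of the previous one.

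Call $\theta$ \emph{critical} if there is a probability vector $\omega$ such that
\begin{equation}\label{crit}
r_\theta\Big(\sum_{i=0}^m\omega_i\nabla f_i(\theta)\Big)=0,\qquad\omega_0v(\theta)=0,\qquad\omega_i\big(v(\theta)-J_i(\theta)\big)=0,\ i\ge1 .
\end{equation}
A feasible critical point is a Fritz John point. An infeasible one is a stationary point of $J$.

\begin{theorem}\label{thm:as}
\textit{(Convergence of restarted PB-SCA):} Let Assumption \ref{A} hold and let $\theta^0\in\Theta$ be arbitrary.
\begin{enumerate}
\item Almost surely, every limiting point of the sequence of all iterates is critical, and every limiting point satisfying MFCQ is a KKT point.
\item Almost surely on the event that all limiting points satisfy MFCQ, the latest output after $t$ transitions is an $\tO(t^{-1/3})$-KKT point for all large $t$. The constant may depend on the problem and on the sample path.
\item If $J(\theta^0)\le-30/q_0$, then with probability at least $1-\delta$ all iterates of all runs are feasible.
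\end{enumerate}
\end{theorem}

The smoothness assumed in \cite{SCAOPO} is a bounded second derivative of $J_i$. After enlarging $G$, this case is covered by the following corollary.

\begin{corollary}\label{cor}
\textit{(Weaker smoothness):} Replace Assumption \ref{A}-4) by the condition that each $\nabla J_i$ is $\sigma^2$-Lipschitz, and make every iteration a refresh. Then Theorem \ref{thm:upper} holds with $\tO(\kappa^3G^4\tau^3\epsilon^{-4})$ transitions and $\tO(\kappa\sigma^2\epsilon^{-2})$ deployed policies. Theorem \ref{thm:as} holds with $t^{-1/4}$ in place of $t^{-1/3}$.
\end{corollary}

These three results are proved in Appendix \ref{app:main}.

Finally, we show that Theorem \ref{thm:upper} is nearly optimal. A \emph{learner} is any randomized procedure that knows $\mathcal S$, $\mathcal A$, the costs and the policy class. It observes every state, chooses arbitrary actions, may return to the initial state at will, and outputs a point of $\Theta$.

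\begin{theorem}\label{thm:lower}
\textit{(Lower bound):} There is an absolute constant $c>0$ with the following property. Let $G\ge1$, $\kappa\ge1$, let $\tau\ge2$ be an integer, and let $0<\epsilon\le\sigma\min\{c,1/\kappa\}$. There is a finite family of $\kappa$-regular problems satisfying Assumption \ref{A}, with finite $\mathcal S$ and $\mathcal A$, $m\le1$ and $J(\theta^0)\le-1/\kappa$, whose members differ only in the transition kernel. For every learner that uses at most
\[
\frac{c\,\kappa^2G^3\tau^{5/2}}{\epsilon^3\ln^{40}(\sigma/\epsilon)}
\]
transitions, there is a member on which its output is an $\epsilon$-KKT point with probability at most $1/4$. For $\kappa=1$, the family has $m=0$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. We have not optimized the power of the logarithm. The hard problems have $\tO(\sigma/\epsilon)$ parameters and exponentially many states and actions. The theorem thus concerns bounds that, like Theorem \ref{thm:upper}, do not depend on these quantities.

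\textbf{Remark 1.} \textit{(Relation to earlier work):}
\begin{itemize}
\item \textbf{Algorithm:} The surrogates and their dual solution come from \cite{CSSCA,SCAOPO}. The function $\Phi_k$ is the improvement function of phase I--phase II methods \cite{Polak}, and preserving feasibility through quadratic majorants is the idea of the moving balls method \cite{Auslender}. The recursion \eqref{recur} with steps of fixed length is SPIDER \cite{SPIDER}. Short steps were used to control importance weights in \cite{TSIVR}, and clipping to obtain high-probability bounds in \cite{Gorbunov}. Our addition is the rule \eqref{U}, which makes value estimates of accuracy $\epsilon$ sufficient.
\item \textbf{Lower bound:} The hard function is a chain in the spirit of \cite{Carmon,Arjevani}, and the learner faces a noisy version of the LeadingOnes problem \cite{Droste}. The new difficulty is to realize the chain with a known policy class whose score is bounded. For this we use square-root weights suggested by Bourgain's embedding of trees in Hilbert space \cite{Bourgain}.
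\item \textbf{Scope:} The upper bounds concern PB-SCA and give no rate for the unmodified SCAOPO iteration. They require known bounds $G$ and $\tau$, and the bounded score excludes untruncated Gaussian policies. The optimality of the exponent $5/2$ refers to Assumption \ref{A} as stated, including the factor $\sqrt\tau$ in item 4).
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
We have shown that the minimax sample complexity of finding an $\epsilon$-KKT point of an average-cost CMDP is $\kappa^2G^3\tau^{5/2}\epsilon^{-3}$ up to logarithmic factors. Unknown non-convex constraints therefore cost a factor $\kappa^2$ and leave the order in $\epsilon$ unchanged. The bound is attained by an off-policy SCA algorithm on a single trajectory, and its restarted version retains the almost sure KKT guarantee without a feasible initial point. The constants in \eqref{params} were chosen for the proofs, and we have not tested the algorithm numerically.

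\appendices
\section{Proof of Lemma \ref{lem:est}}\label{app:est}
We use two inequalities of Pinelis \cite[Theorems 3.4 and 3.5]{Pinelis}. Let $M_0=0,M_1,\dots,M_N$ be a martingale in a Euclidean space whose increments have norm at most $a$. Then
\begin{equation}\label{azuma}
\Prob(\max_l\norm{M_l}\ge x)\le2\exp\big(-x^2/(2Na^2)\big),\quad\text{and hence}\quad\E\norm{M_N}^{2p}\le2\,p!\,(2Na^2)^p .
\end{equation}
If the conditional second moments of the increments also sum to at most $V$, the same probability is at most $2\exp(-x^2/(2V+2ax/3))$.

\begin{lemma}\label{lem:clip}
Let $X_1,\dots,X_N$ be adapted random vectors with $\E[\norm{X_l}^2|\mathcal F_{l-1}]\le u^2$, and let $c=u\sqrt{N/\iota}$. With probability at least $1-2e^{-\iota}$,
\[
\max_{n\le N}\Big\lVert\sum_{l\le n}\big(\clip_c(X_l)-\E[X_l|\mathcal F_{l-1}]\big)\Big\rVert\le4u\sqrt{N\iota}.
\]
\end{lemma}
\begin{proof}
Since $\norm{x-\clip_c(x)}\le\norm x^2/c$, the conditional biases sum to at most $u\sqrt{N\iota}$. For the centered clipped terms, apply the second inequality with $a=2c$, $V=Nu^2$ and $x=3u\sqrt{N\iota}$. The exponent equals $-3\iota/2$.
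\end{proof}

\subsection{Bias of a block}
Fix $i$ and let $F(\theta,s)=\E_\theta[C_i(s_{H-1},a_{H-1})|s_0=s]$. Put $\psi_t=\nabla\log\pi_\theta(a_t|s_t)$ and $\Psi=\sum_{t<H}\psi_t$. Likelihood ratios and their derivatives are bounded on $\Theta$, so we may differentiate under the expectation. Under $\pi_\theta$, the $\psi_t$ are martingale increments. Hence $\E_\theta\norm\Psi^2\le B^2$ and $\norm{\nabla F}\le B$.

Let $\rho=2^{-1/\tau}\ge1/2$, and define
\[
Q_l(s,a)=\E_\theta[C_i(s_l,a_l)|s_0=s,a_0=a]-J_i(\theta),\qquad h_l(s)=\E_\theta[\psi_0Q_l(s_0,a_0)|s_0=s].
\]
Assumption \ref{A}-2) gives $|F-J_i|\le8\rho^H$, $|Q_l|\le8\rho^l$ and $\norm{h_l}\le8G\rho^l$. Since scores have conditional mean zero,
\[
\nabla F(\theta,s)=\sum_{t<H}\E_\theta[h_{H-1-t}(s_t)|s_0=s].
\]
Let $g(\theta)=\sum_{l\ge0}\int h_l\,\mathrm d\mathbf P_{\pi_\theta}$. Using $1-\rho\ge1/(2\tau)$, we obtain for every $H\ge\tau$
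\[
\norm{\nabla F(\theta,s)-g(\theta)}\le\sum_{t<H}4\rho^t\cdot8G\rho^{H-1-t}+\frac{8G\rho^H}{1-\rho}\le80GH\rho^H .
\]
The convergence as $H\to\infty$ is uniform in $\theta$, so $\nabla J_i=g$. This function is continuous because each $\nabla F(\cdot,s)$ is.

For the choice \eqref{params}, we have $\sqrt\ell\le2^{\ell/2}$ and $2^{\ell/2}\ge256\tau^2q^2$. Therefore
\begin{equation}\label{bias}
|F(\theta,s)-J_i(\theta)|\le\frac1q,\qquad\norm{\nabla F(\theta,s)-\nabla J_i(\theta)}\le b\triangleq\frac B{3q^2}.
\end{equation}
In particular, $\norm{\nabla J_i}\le3B/2$.

\subsection{Second moment of an off-policy difference}
All expectations in this step are conditional on $s_0=s$. For a unit vector $e$, we have $\nabla^2W_\theta\,e=W_\theta\Gamma$, where
\[
\Gamma=\Psi\Psi^{\T}e-\sum_{t<H}\psi_t\psi_t^{\T}e+M,\qquad M=\sum_{t<H}\frac{\nabla^2\pi_\theta(a_t|s_t)}{\pi_\theta(a_t|s_t)}\,e .
\]
Thus $\norm\Gamma\le\norm\Psi^2+B^2+\norm M$.

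Under $\pi_\theta$, the terms of $M$ are martingale increments bounded by $2G^2\sqrt\tau$. Also $2G^2\sqrt{\tau H}=2B^2/\sqrt\ell\le B^2/2$, because $\ell\ge16$. So $\E_\theta\norm M\le B^2/2$, and \eqref{azuma} gives $\E_\theta\norm M^4\le B^8$ and $\E_\theta\norm\Psi^8\le768B^8$. It follows that
\[
\E_\theta\norm\Gamma\le\tfrac52B^2,\qquad(\E_\theta\norm\Gamma^4)^{1/4}\le(768^{1/4}+2)B^2\le7.3B^2 .
\]
The first bound gives $\norm{\nabla^2F}\le\frac52B^2$. With \eqref{bias}, this yields
\begin{equation}\label{smooth}
\norm{\nabla J_i(\theta)-\nabla J_i(\theta')}\le\tfrac52B^2\norm{\theta-\theta'}+2b .
\end{equation}

Now let $\norm{\theta-\varphi}\le1/B$. The one-step log-ratio $L=\log(\pi_\theta/\pi_\varphi)$ satisfies $|L|\le H^{-1/2}$. Condition on the current state and apply Hoeffding's lemma twice. First, $1=\E_\theta e^{-L}\le\exp(-\E_\theta L+1/(2H))$, so $\E_\theta L\le1/(2H)$. Second, $\E_\theta e^{2L}\le\exp(2\E_\theta L+2/H)\le e^{3/H}$. Hence $\E_\theta W_\theta^2\le e^3$, and Cauchy-Schwarz gives
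\[
\E_\varphi\norm{\nabla^2W_\theta\,e}^2=\E_\theta[W_\theta\norm\Gamma^2]\le e^{3/2}(7.3B^2)^2\le256B^4 .
\]
Integrating along a segment, we conclude that for $\theta,\theta'$ within distance $1/B$ of $\varphi$,
\begin{equation}\label{mss}
\E_\varphi\norm{\nabla W_\theta-\nabla W_{\theta'}}^2\le256B^4\norm{\theta-\theta'}^2 .
\end{equation}

\subsection{Proof of \eqref{valacc} and \eqref{gradacc}}
Scaling $C_0$ by $\gamma\le1$ preserves all of the above bounds. Fix $i$ and an epoch, and condition on the history at its start. Take the filtration that contains, before each block, the history up to the first state of that block. The iterates used with a block are measurable at that time. They lie within distance $q\eta=1/B$ of $\varphi$. We apply Lemma \ref{lem:clip} three times.
\begin{enumerate}
\item For the values in \eqref{refresh}, take $u=1$ and $N=N_0$. Clipping at $4q$ is inactive. With \eqref{bias}, the error is at most $2/q\le w$.
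\item For the gradients in \eqref{refresh}, take $u=B$ and $N=N_0$, so that $c=4qB$. The error is at most $B/q+b$.
\item Concatenate the terms of \eqref{recur} over the epoch, and pad them with zeros to length $N=qN_1$. By \eqref{mss} we may take $u=16B/q$, so that $c=1024B$. By \eqref{bias}, the conditional mean of a term used at iteration $k$ is within $2b$ of $\nabla f_i(\theta^k)-\nabla f_i(\theta^{k-1})$. The accumulated error is therefore at most $B/q+2(q-1)b$ throughout the epoch.
\end{enumerate}
Adding the last two errors to \eqref{smooth} gives
\[
\norm{\hat g_i^k-\nabla f_i(\theta)}\le\frac{2B}q+(2q+1)b+\tfrac52B^2\norm{\theta-\theta^k}\le3B^2\eta+\tfrac52B^2\norm{\theta-\theta^k},
\]
which implies \eqref{gradacc}. There are at most $q^2$ refreshes, even in the variant of Corollary \ref{cor}. The total failure probability is at most $6(m+1)q^2e^{-\iota}\le\delta$. \qed

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:as} and Corollary \ref{cor}}\label{app:main}
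Call a run \emph{accurate} if \eqref{valacc} and \eqref{gradacc} hold. Define
\[
V_k=\Phi_k(\theta^k)=\max\{0,U_1^k,\dots,U_m^k\},\qquad D_k=\max\{\eta,\norm{d^k}\}.
\]
The following deterministic lemma is proved in Appendix \ref{app:key}.

\begin{lemma}\label{lem:key}
An accurate run has the following properties.
\begin{enumerate}
\item[(a)] For all $i$ and $k$, we have $3w\le U_i^k-f_i(\theta^k)\le7w$, and the upper bound improves to $5w$ at a refresh. Moreover, $f_i(\bar\theta^k)+\frac52w\le\bar f_i^k(\bar\theta^k)$.
\item[(b)] Every move satisfies $V_{k+1}\le\max\{0,V_k-\varsigma\eta\norm{d^k}\}$. If $V_k=0$, then also $U_0^{k+1}\le U_0^k-\varsigma\eta\norm{d^k}$.
\item[(c)] At most $\gamma q^2/3+4q$ moves have $V_k=0$, and the run ends through the test $\norm{d^k}\le\eta$.
\item[(d)] If $BD_k\le1/6$, the dual solution $\omega$ in \eqref{opt} satisfies
\begin{align}
&r_{\bar\theta^k}\Big(\sum_{i=0}^m\omega_i\nabla f_i(\bar\theta^k)\Big)\le3\varsigma D_k,\label{d1}\\
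&\omega_i>0,\ i\ge1\ \Longrightarrow\ J_i(\bar\theta^k)\ge v(\bar\theta^k)-47BD_k,\label{d2}\\
&\omega_0>0\ \Longrightarrow\ V_k\le5BD_k\ \text{ and }\ J(\bar\theta^k)\le3BD_k-\tfrac52w.\label{d3}
\end{align}
\end{enumerate}
\end{lemma}

At the last iteration, $BD_k=1/q$. If $\omega_0>0$ there, \eqref{d3} shows that the output is feasible. With $\lambda_i=\omega_i/(\gamma\omega_0)$, \eqref{d1} and \eqref{d2} bound the two residuals in \eqref{KKT} by
\begin{equation}\label{res}
\frac{18B}{\gamma\omega_0q}\qquad\text{and}\qquad\frac{47}{\gamma\omega_0q}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}
By Lemma \ref{lem:est}, we may assume that the run is accurate. Since $\epsilon\le\sigma/\kappa$, we have $q\ge282\kappa^2\ell$.

1. We first bound $\omega_0$ from below at any iteration with $D_k\le\kappa\eta$. At such an iteration $BD_k\le\kappa/q$, so $47BD_k\le1/\kappa$ and $3\varsigma D_k\le18\kappa B/q\le\sigma/(2\kappa)$. By (a) and (b),
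\[
J(\bar\theta^k)\le\Phi_k(\bar\theta^k)\le V_k\le V_0\le\max\{0,J(\theta^0)+5w\},
\]
and $5w\le1/\kappa$. If $\omega_0<1$, then \eqref{d2} lets us apply \eqref{reg} at $\bar\theta^k$ with $\nu_i=\omega_i/(1-\omega_0)$. Combining it with \eqref{d1} and $\norm{\nabla f_0}\le2B/\kappa$ gives
\[
(1-\omega_0)\frac\sigma\kappa\le\frac\sigma{2\kappa}+\omega_0\frac{2B}\kappa .
\]
In all cases, therefore, $\omega_0\ge\sigma/(2\sigma+4B)\ge1/(6\sqrt\ell)$.

2. This bound applies at the last iteration. The residuals \eqref{res} are then at most $108\kappa\sigma\ell/q$ and $282\kappa\sqrt\ell/q$. Both are at most $\epsilon$, which proves 1).

3. Next we count the moves. By step 1 and \eqref{d3}, $D_k\le\kappa\eta$ implies $V_k\le1/\kappa$. A move with $V_k>1/\kappa$ thus has $\varsigma\eta\norm{d^k}>6\kappa/q^2$. Since $V_0\le2$, there are at most $q^2/(3\kappa)+1$ such moves. Every move has $\varsigma\eta\norm{d^k}>6/q^2$, so at most $q^2/(6\kappa)+1$ moves have $0<V_k\le1/\kappa$. With (c), the total is at most
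\[
\frac{5q^2}{6\kappa}+4q+2\le\frac{q^2}\kappa .
\]
There are hence at most $q/\kappa+1\le2q/\kappa$ epochs. Each uses at most $H(N_0+qN_1)=4112\,\iota Hq^2$ transitions. Since $q=\tO(\kappa\sigma/\epsilon)$, this proves 2).

4. If $J(\theta^0)\le-\epsilon/(\kappa\sigma)$, then $J(\theta^0)\le-5w$, so $V_0=0$. By (b), $V_k=0$ for all $k$. By (a), every iterate is feasible. \qed

\subsection{Proof of Theorem \ref{thm:as}}
Lemma \ref{lem:est} applies conditionally on the history before each run. Since $\sum_j\delta_j=\delta$, all runs are accurate with probability at least $1-\delta$. By the Borel-Cantelli lemma, almost surely all but finitely many are accurate. We consider only the runs after the last inaccurate one.

1. We first show that monotonicity survives a restart. Let $k$ be the last iteration of a run with parameter $w$. The next run has parameter $w/2$, so by (a) its initial bounds satisfy
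\[
U_i^{\rm new}\le f_i(\bar\theta^k)+\tfrac52w\le\bar f_i^k(\bar\theta^k).
\]
Since $\Phi_k(\bar\theta^k)\le V_k$, we get $V^{\rm new}\le V_k$ and $U_0^{\rm new}\le U_0^k+V_k$. Thus $V$ is non-increasing along the concatenated runs. Once $V$ is zero, $U_0$ is non-increasing too. If $J(\theta^0)\le-30/q_0$ and all runs are accurate, then $V$ is zero throughout, which proves 3).

2. Consider any sequence of iterations along which $\varsigma D_k\to0$, $\theta^k\to\theta^*$ and $\omega\to\omega^*$. Since $B\ge1$, both $D_k$ and $BD_k$ tend to zero, and so $\bar\theta^k\to\theta^*$. The gradients are continuous and the normal cone has a closed graph. Passing to the limit in (d) shows that $(\theta^*,\omega^*)$ satisfies \eqref{crit}.

3. Suppose that a limiting point $\theta^*$ is not critical. By step 2 and compactness of the simplex, there are $r,c>0$ such that $\varsigma D_k\ge c$ at every iterate within distance $2r$ of $\theta^*$ in every sufficiently late run. In late runs $\varsigma\eta=6B/q<c$. Each such iteration is therefore a move with $\varsigma\norm{d^k}\ge c$.

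Infinitely many runs come within distance $r$ of $\theta^*$. By (c), each of them then makes at least $r/\eta$ consecutive moves of this kind. The sum of $\varsigma\eta\norm{d^k}$ over these moves is at least $cr$. If $V$ never reaches zero, (b) shows that it decreases by $cr$ infinitely often. Otherwise, $U_0$ eventually does so. Both cases are impossible, since $V\ge0$ and $U_0\ge-1$. So every limiting point is critical.

4. If \eqref{crit} holds at $\theta^*$ with $\omega_0=0$, then $\sum_{i\ge1}\omega_i\nabla J_i(\theta^*)^{\T}(\theta'-\theta^*)\ge0$ for all $\theta'\in\Theta$, and MFCQ fails. Under MFCQ, therefore, $\omega_0>0$. Then $\theta^*$ is feasible and is a KKT point with $\lambda_i=\omega_i/(\gamma\omega_0)$. This proves 1).

5. Suppose that all limiting points satisfy MFCQ. At the last iterations of the runs, $\varsigma D_k=6B/q\to0$. By steps 2 and 4, the corresponding weights $\omega_0$ have a positive lower limit. By \eqref{res}, the output of run $j$ is then an $\tO(1/q_j)$-KKT point for all large $j$. Run $j$ uses at least $q_j^2$ and at most $\tO(q_j^3)$ transitions. If $j$ is the last run completed by time $t$, then $q_j^2\le t\le\tO(q_j^3)$. This proves 2). \qed

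\subsection{Proof of Corollary \ref{cor}}
The bounds \eqref{bias} and the analysis of a refresh do not use Assumption \ref{A}-4), and the continuity of $\nabla J_i$ is now assumed. Hence \eqref{valacc} holds, and $\norm{\hat g_i^k-\nabla f_i(\theta)}\le B/q+b+\sigma^2\norm{\theta-\theta^k}$ gives \eqref{gradacc}. Lemma \ref{lem:key} and the two proofs above are unchanged, except that each iteration now deploys a policy and uses $16\iota Hq^2$ transitions. A run has at most $q^2$ iterations, and at most $q^2/\kappa+1$ in Theorem \ref{thm:upper}. The stated bounds follow. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
Let $E_i^k=U_i^k-f_i(\theta^k)$. For $\theta\in\Theta$ and $x=\norm{\theta-\theta^k}$, integrating \eqref{gradacc} along the segment from $\theta^k$ to $\theta$ gives
\begin{equation}\label{taylor}
\big|\bar f_i^k(\theta)-f_i(\theta)-E_i^k-\varsigma x^2\big|\le\varsigma x\max\{\eta,x\}.
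\end{equation}
If the loop is exhausted, we set $U_i^{q^2}=\bar f_i^{q^2-1}(\theta^{q^2})$.

1. \textit{Proof of (a).} For a move, $x=\eta$ in \eqref{taylor}, so
\[
E_i^k\le\bar f_i^k(\theta^{k+1})-f_i(\theta^{k+1})\le E_i^k+2w/q .
\]
By \eqref{valacc}, $\tilde f_i^k+4w-f_i(\theta^k)\in[3w,5w]$. Induction in \eqref{U} shows that $E_i^k\ge3w$ always and that $E_i^k\le5w$ at a refresh. Over the at most $q$ moves that follow a refresh, $E_i^k$ grows by at most $2w$. Finally, \eqref{taylor} gives $\bar f_i^k(\theta)-f_i(\theta)\ge3w-\varsigma\eta^2\ge\frac52w$ for every $\theta\in\Theta$.

2. \textit{Proof of (b).} The function $\Phi_k$ is $2\varsigma$-strongly convex, so $\Phi_k(\bar\theta^k)\le V_k-\varsigma\norm{d^k}^2$. By convexity and \eqref{move},
\[
\Phi_k(\theta^{k+1})\le V_k-\varsigma\eta\norm{d^k}.
\]
The claim follows because $U_i^{k+1}\le\bar f_i^k(\theta^{k+1})$ for all $i$.

3. \textit{Proof of (c).} Each move has $\varsigma\eta\norm{d^k}>6/q^2$. By (a), $U_0^k$ stays in an interval of length $2\gamma+4w$. So at most $\gamma q^2/3+4q$ moves have $V_k=0$. Since $V_0\le1+5w$, at most $q^2/6+5q+1$ moves have $V_k>0$. For $q\ge32$ the total is less than $q^2$, so the loop is not exhausted.

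4. \textit{Proof of (d).} Write $D=D_k$. Inequality \eqref{d1} follows from \eqref{opt} and \eqref{gradacc}. We also have
\[
\norm{\hat g_i^k}\le\tfrac32B+6B/q\le2B,\qquad\varsigma D^2\le BD,\qquad w\le6BD .
\]
Hence $p\triangleq\bar f_0^k(\bar\theta^k)-U_0^k$ satisfies $|p|\le3BD$. By \eqref{taylor}, $\bar f_i^k(\bar\theta^k)-f_i(\bar\theta^k)\le7w+2\varsigma D^2\le44BD$.

If $i\ge1$ and $\omega_i>0$, then
\[
\bar f_i^k(\bar\theta^k)=\Phi_k(\bar\theta^k)\ge\max\{p,J(\bar\theta^k)\}\ge v(\bar\theta^k)-3BD,
\]
which gives \eqref{d2}. If $\omega_0>0$, then $\bar f_i^k(\bar\theta^k)\le p\le3BD$ for all $i\ge1$. By \eqref{surr}, $U_i^k\le5BD$. By (a), $J_i(\bar\theta^k)\le3BD-\frac52w$. This is \eqref{d3}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We construct a function whose approximate stationary points reveal a hidden string $z\in\{\pm1\}^n$. We then realize it as an average cost, and show that the string is slow to learn. Symbols introduced in this appendix are local to it.

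Let $n$ be the largest integer with $n(10\ln n)^9\le\sigma/\epsilon$, and put $A=10\ln n$. By taking $c$ small, we may assume that $n$ exceeds any given absolute constant. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $o(1)$ refers to $n\to\infty$.

\subsection{The hard function}
Let $\mathcal X=[0,n]\times[-2A\sqrt n,2A\sqrt n]^n$. For $(x,y)\in\mathcal X$ and $j=1,\dots,n$, put
\[
h_j(x)=\big(1+(x-j)^2\big)^{1/4},\qquad u_j=y_j/h_j(x).
\]
Direct calculation gives
\begin{equation}\label{h}
1\le h_j\le2\sqrt n,\qquad\sum_jh_j^{-2}\le4+2\ln n\le A,\qquad|(\ln h_j)'|\le\tfrac12h_j^{-2},\qquad|(\ln h_j)''|\le\tfrac12h_j^{-4}.
\end{equation}
Let $\sig(t)=1/(1+e^{-t})$, $\rho(u)=A\tanh(u/A)$ and $\phi=\sig\circ\rho$. Then $\phi'=\rho'\phi(1-\phi)$ and $0<\rho'\le1$. Moreover, $\rho'(u)\ge0.4$ for $|u|\le A$, and $\min\{\phi(u),1-\phi(u)\}\le n^{-7}$ for $|u|\ge A$. For $i=0,\dots,n$, let
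\[
p_i=\prod_{j=1}^i\phi(z_ju_j),\qquad\chi_i(x)=\int_0^x\cos^2\Big(\frac{\pi(t-i)}2\Big)\mathbf 1\{|t-i|\le1\}\,\mathrm dt\in[0,1].
\]
The hard function is
\[
F_z(x,y)=K(x,y)-\sum_{i=1}^n\chi_i(x)p_i,\qquad K(x,y)=\frac x2-\chi_0(x)+\frac{\norm u^2}{2A^3}.
\]
It is twice continuously differentiable. By \eqref{h}, $\norm u^2\le4A^3n$, so $|K|\le3n$ and $|F_z|\le4n$.

\begin{lemma}\label{lem:land}
If $\dist(0,\nabla F_z(x,y)+N_{\mathcal X}(x,y))\le A^{-4}$, then $\sign y=z$.
\end{lemma}
\begin{proof}
By symmetry, assume $z=(1,\dots,1)$. Let $e_j=\partial F_z/\partial y_j$ and $S_j=\sum_{i\ge j}\chi_ip_i\le n\phi(u_j)$. Then
\begin{equation}\label{ej}
h_je_j=A^{-3}u_j-S_j\rho'(u_j)\big(1-\phi(u_j)\big).
\end{equation}

1. If $|u_j|\ge A$, the last term in \eqref{ej} is at most $n^{-6}$. In that case $e_j$ has the sign of $y_j$, and $|u_j|\le2A^3h_j|e_j|$. The faces $|y_j|=2A\sqrt n$ belong to this case, so the normal cone cannot reduce $|e_j|$. Hence $\norm e\le A^{-4}$, and $|u_j|\le A+2A^3h_j|e_j|$ for all $j$.

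2. Let $\bar p=\sum_{i=0}^n\chi_i'(x)p_i$. The chain rule gives $\partial F_z/\partial x=\frac12-\bar p-\sum_je_ju_jh_j'$. By \eqref{h} and step 1,
\[
\Big|\sum_je_ju_jh_j'\Big|\le\tfrac12A^{3/2}\norm e+A^3\norm e^2=o(1).
\]
At $x=0$ we have $\bar p=1$, so the derivative is $-\frac12+o(1)$ and the hypothesis fails. If $0<x<n$, the hypothesis forces $\bar p=\frac12+o(1)$. If $x=n$, it forces $\bar p\ge\frac12-o(1)$. Thus $x>0$ and $\bar p\ge1/4$.

It now suffices to prove $\bar p>3/4$. This forces $x=n$ and $p_n>3/4$, so every $u_j$ is positive.

3. Write $x=k+\alpha$ with $k$ an integer and $\alpha\in(0,1]$. Then
\[
\bar p=\cos^2(\pi\alpha/2)\,p_k+\sin^2(\pi\alpha/2)\,p_{k+1},
\]
so $p_k\ge1/4$. For $1\le i\le k$ we have $\chi_i\ge1/2$. For $j\le k$ we have $h_j^2\le2(k-j+1)$, and therefore $S_j\ge(k-j+1)/8\ge h_j^2/16$. Also $\phi(u_j)\ge1/4$, so $u_j>-A$. If $u_j\ge A$, then $1-\phi(u_j)\le n^{-7}$. Otherwise \eqref{ej} gives
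\[
1-\phi(u_j)\le40\big(A^{-2}h_j^{-2}+|e_j|/h_j\big).
\]
Summing over $j\le k$ and using Cauchy-Schwarz, we obtain $1-p_k\le n^{-6}+40(A^{-1}+A^{-7/2})=o(1)$.

4. If $\alpha\le1/4$, then $\bar p\ge\cos^2(\pi/8)p_k>3/4$. Otherwise let $j=k+1$, so that $h_j\le2$ and $\chi_j\ge\alpha^3/3\ge1/192$. By \eqref{ej}, $u_j\ge A^3h_je_j\ge-2/A$. So $\phi(u_j)\ge1/3$ and $S_j\ge\chi_jp_k\phi(u_j)=\Omega(1)$. Either $u_j\ge A$, or \eqref{ej} gives $1-\phi(u_j)=O(A^{-2})$. In both cases $p_{k+1}=1-o(1)$, and again $\bar p>3/4$.
\end{proof}

\subsection{The policy class}
Add a coordinate $\zeta\in[-1,1]$ and write $\vartheta=(x,y,\zeta)$. Consider $2n+2$ independent random signs $X_1,\dots,X_n$, $\Xi_0,\dots,\Xi_n$, $Z$ with
\begin{equation}\label{signs}
\Prob(X_j=1)=\phi(u_j),\qquad\E\,\Xi_0=\frac K{6n},\qquad\E\,\Xi_i=\frac{\chi_i(x)}2\ \ (i\ge1),\qquad\E Z=\frac\zeta2 .
\end{equation}
Their law does not depend on $z$. Let $\lcp(X,z)$ be the length of the longest common prefix of $X$ and $z$, and put
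\begin{equation}\label{gz}
g_z=\frac34\,\Xi_0-\frac1{4n}\sum_{i=1}^{\lcp(X,z)}\Xi_i .
\end{equation}
Then $|g_z|\le1$ and $\E g_z=F_z/(8n)$.

1. \textit{Smoothness of the signs.} Write the probability that the $r$-th sign equals $1$ as $\sig(\Lambda_r(\vartheta))$. Then $|\Lambda_r|\le A$. Let $\partial$ denote differentiation along a unit vector, whose $y_j$-component we call $d_j$. We claim that
\begin{equation}\label{logit}
\sum_r\big(|\partial\Lambda_r|+|\partial^2\Lambda_r|\big)=O(A^2).
\end{equation}
Put $a_j=|d_j|/h_j+h_j^{-2}$. By \eqref{h}, $a_j\le2$, $\sum_ja_j\le2A$, and both $|\partial u_j|$ and $|\partial^2u_j|$ are at most $(1+|u_j|)a_j$. The functions $(1+|u|)\rho'(u)$ and $(1+|u|)^2|\rho''(u)|$ are $O(A)$. So the logit $\rho(u_j)$ of $X_j$ contributes $O(Aa_j)$ to \eqref{logit}.

The other signs have means in $[-\frac12,\frac12]$, where the logit is a smooth function of the mean. At most two of the $\chi_i$ have a nonzero first or second derivative at any $x$. The first two derivatives of $\norm u^2$ are $O(n+\norm u^2)=O(A^3n)$, so those of $K/n$ are $O(1)$. These signs contribute $O(1)$ in total, which proves \eqref{logit}.

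2. \textit{Majority votes.} Each sign will be the majority of many weakly biased votes, cast over $\tau$ time steps. Let $L=\lceil17A^2\rceil$, and let $M\ge16A^2\tau$ be the largest odd integer not exceeding $L\tau$. Let $\mathcal M(b)$ be the probability that $M$ independent signs of mean $b$ have majority $1$. Differentiating the binomial tail gives
\[
\mathcal M'(b)=c_M(1-b^2)^{(M-1)/2}.
\]
This is a probability density on $(-1,1)$, so $c_M\ge\sqrt{(M-1)/(2\pi)}\ge\sqrt M/4$. The density is even and log-concave. Its hazard rate is therefore non-decreasing, which gives $\mathcal M'\ge2c_M\min\{\mathcal M,1-\mathcal M\}$.

Define $\beta=\mathcal M^{-1}\circ\sig$. Then $\beta(0)=0$ and $0<\beta'\le1/(2c_M)\le2/\sqrt M$. Also
\[
\frac{\beta''}{\beta'}=1-2\sig+\frac{(M-1)\beta\beta'}{1-\beta^2}.
\]
Hence, on $[-A,A]$,
\begin{equation}\label{beta}
|\beta|\le\frac{2A}{\sqrt M}\le\frac12,\qquad\beta'\le\frac1{2A\sqrt\tau},\qquad|\beta''|=O(\tau^{-1/2}).
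\end{equation}

3. \textit{The policy.} An action is an array $a\in\{\pm1\}^{(2n+2)\times L}$. In every state, the policy draws its entries independently:
\[
\pi_\theta(a)=\prod_{r,l}\frac{1+a_{r,l}\,\beta(\Lambda_r(\vartheta))}2,\qquad\vartheta=\mu\theta,\qquad\mu=\frac\sigma{A^4},\qquad\Theta=\mu^{-1}(\mathcal X\times[-1,1]).
\]
Given $\tau$ actions drawn from $\pi_\theta$, take for each $r$ the majority of the first $M$ of the $L\tau$ entries in row $r$. These majorities have exactly the law \eqref{signs}.

By \eqref{logit} and \eqref{beta}, the first two directional derivatives of $\log\pi$ in $\vartheta$ are $O(A^3/\sqrt\tau)$ and $O(A^6/\sqrt\tau)$. In $\theta$ they are $O(G/A)$ and $O(G^2\sqrt\tau/A^2)$. So Assumption \ref{A}-3) and 4) hold for large $n$.

\subsection{The CMDP}
Let $\kappa'=\max\{1,\kappa/A^5\}$. A state is either a list of fewer than $\tau$ actions or a pair $(Z,Y)\in\{\pm1\}^2$. The initial state is the empty list. At every step, with probability $1/\tau$, the next state is the empty list. Otherwise a pair stays unchanged, and a list is extended by the current action.

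When a list would reach length $\tau$, the environment computes the majorities $(X,\Xi,Z)$. It draws a sign $Y$ with mean $(g_z/2-Z)/(4\kappa')$ and moves to the state $(Z,Y)$. This is the only use of $z$.

Coupling two copies of the chain at their first common reset bounds the distance in Assumption \ref{A}-2) by $2(1-1/\tau)^t\le4\cdot2^{-t/\tau}$. The pairs have stationary probability $\varpi=(1-1/\tau)^\tau\ge1/4$. Consider the two costs that vanish on lists and equal $Z$ and $Y$ on pairs. Their averages are
\[
J_Z=\frac{\varpi\zeta}2,\qquad J_Y=\frac\varpi{8\kappa'}\Big(\frac{F_z(x,y)}{8n}-\zeta\Big).
\]
Let $\theta^0$ correspond to $\vartheta=(0,0,1)$. There are two cases.

\textit{Case 1: $\kappa<A^5$.} Take $m=0$ and $J_0=J_Y$. Regularity is vacuous. Since $\kappa'=1$, the coefficient of $F_z/(8n)$ in $J_0$ is at least $1/32$.

\textit{Case 2: $\kappa\ge A^5$.} Take $m=1$, $J_0=J_Z$ and $J_1=J_Y$. At $\zeta=1$ we have $J_1\le-A^5/(64\kappa)<-1/\kappa$. So $\theta^0$ has the required margin, and \eqref{reg} imposes nothing on this face. At $\zeta<1$, the last component of any normal vector is non-positive. The last component of $\nabla J_1$ is $-\mu\varpi/(8\kappa')\le-A\sigma/(32\kappa)\le-\sigma/\kappa$. The problem is therefore $\kappa$-regular.

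An $\epsilon$-KKT point is feasible, so it has $\zeta\ge-1/2$. There the last component of any normal vector is non-negative. The last coordinate of the stationarity condition gives
\[
\frac{\lambda_1\varpi}{8\kappa'}\ge\frac\varpi2-\frac\epsilon\mu\ge\frac1{32},
\]
because $\epsilon/\mu\le1/(nA^5)$. The coefficient of $F_z/(8n)$ in $J_0+\lambda_1J_1$ is again at least $1/32$.

In both cases, the $(x,y)$-coordinates of the stationarity condition show that an $\epsilon$-KKT point satisfies
\[
\dist(0,\nabla F_z+N_{\mathcal X})\le256n\epsilon/\mu\le256A^{-5}\le A^{-4}.
\]
By Lemma \ref{lem:land}, every $\epsilon$-KKT point has $\sign y=z$.

\subsection{The cost of identifying $z$}
Draw $z$ uniformly. Fix the internal randomness of the learner and the reset coins, all of which are independent of $z$. The learner then obtains information only by completing a list, which takes $\tau$ transitions.

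A completed list is a \emph{query} $(X,\Xi,Z)$ with answer $Y$. The probability of $Y=1$ lies in $[\frac5{16},\frac{11}{16}]$ and depends on $z$ only through $\lcp(X,z)$. By \eqref{gz}, it changes by at most $\nu=1/(64\kappa'n)$ when $\lcp(X,z)$ changes by one. We treat the output $\sign y$ as the string of one further query, and continue with arbitrary queries afterwards. Put
\[
b=\lceil2\log_2(1/\nu)\rceil,\qquad N=\lfloor(32b\nu)^{-2}\rfloor,\qquad I=\lfloor n/b\rfloor .
\]
Since $\kappa'\le\sigma/\epsilon=O(nA^9)$, we have $b=O(A)$ and $N,I\ge1$.

Let $T_i$ be the index of the first query with $\lcp(X,z)\ge ib$, so $T_0=1$. For $0\le i<I$, call stage $i$ \emph{short} if $T_i<\infty$ and $T_{i+1}<T_i+N$. We claim that each stage is short with probability at most $1/8$.

Condition on $T_i=t$, on the first $ib$ entries of $z$, and on the first $t-1$ answers. The likelihood of these data depends only on those entries, so the remaining entries of $z$ are still uniform. Compare two ways of answering queries $t,\dots,t+N-1$. Under $\Prob_1$ the prefix length is replaced by $\min\{\lcp,(i+1)b\}$, and under $\Prob_0$ by $\min\{\lcp,ib\}$.
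\begin{itemize}
\item The model $\Prob_1$ agrees with the true model before the answer to query $T_{i+1}$. So it gives the true probability that the stage is short.
\item Under $\Prob_0$, the queries are independent of the remaining entries of $z$. So the stage is short with probability at most $N2^{-b}\le N\nu^2\le1/16$.
\item The Kullback-Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. By the chain rule, the divergence of $\Prob_1$ from $\Prob_0$, as joint laws of $z$ and the $N$ answers, is at most $5N(b\nu)^2\le5/1024$. By Pinsker's inequality, the two probabilities of any event differ by at most $1/16$.
\end{itemize}
This proves the claim.

If $T_I\le NI/2$, then at least $I/2$ stages are short. By Markov's inequality, this has probability at most $1/4$. A learner that outputs an $\epsilon$-KKT point within $T$ transitions has $T_I\le T/\tau+1$. So if $T\le\tau(NI/2-1)$, its success probability averaged over $z$ is at most $1/4$, and the same bound holds for at least one $z$.

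Finally, $\kappa'\ge\kappa/A^5$, $n=\Omega(\sigma/(\epsilon A^9))$ and $A=O(\ln(\sigma/\epsilon))$. Therefore
\[
\tau(NI/2-1)=\Omega\Big(\frac{\tau\kappa'^2n^3}{A^3}\Big)=\Omega\Big(\frac{\kappa^2G^3\tau^{5/2}}{\epsilon^3\ln^{40}(\sigma/\epsilon)}\Big).
\]
For $\kappa=1$ we are in Case 1, where $m=0$. \qed

\end{document}
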